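\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{col}[thm]{Corollary}
\newcommand{\dist}{\mathrm{dist}}

\title{Strong Separated Network-Decompositions\\ of Quadratic Diameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strong $\sigma$-separated $(d,\ell)$-network-decomposition of an unweighted $n$-vertex graph is a partition of its vertices into clusters of strong diameter at most $d$, labeled with $\ell$ labels so that equally labeled clusters are at distance at least $\sigma$. For $\sigma=2$ this is the classical notion, and $O(n^{1/k}\log n)$ labels allow diameter $O(k)$. For larger $\sigma$, Barenboim, Elkin and Gavoille (2015) gave a diameter bound of $(2\sigma-1)^{k-1}$. Later constructions with polylogarithmic parameters either have weak diameter or let clusters of different labels overlap.

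In this paper we show that for $\sigma\ge3$ the right dependence on $k$ is \emph{quadratic}. For $2\le\sigma\le n$ and $1\le k\le\log n$, every graph has a strong $\sigma$-separated $(O(\sigma k^2),O(n^{1/k}\log n))$-network-decomposition. In particular, a strong $\sigma$-separated $(O(\sigma\log^2 n),O(\log n))$-network-decomposition can be computed in $O(\sigma\log^3 n)$ randomized rounds with short messages. With $O(\sigma k^6n^{1/k})$ labels and messages of $O(n^{1/k}\log n)$ bits, we obtain diameter $O(\sigma k^2)$ in $O(\sigma^2k^8)$ randomized rounds, which is constant time for constant $\sigma$ and $k$.

We also prove a matching lower bound. For fixed $\epsilon>0$, large $n$, $3\le\sigma\le\sqrt n$ and $\log^{1+\epsilon}n\le\ell\le n^{1/20}$, the optimal worst-case diameter with $\ell$ labels is $\Theta(\sigma(\log n/\log\ell)^2)$.
\end{abstract}

\section{Introduction}

\noindent{\bf 1.1 Separated Network-Decompositions}\\
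We work in the synchronous message-passing model. The network is an unweighted undirected graph $G=(V,E)$ on $n$ vertices with distinct $O(\log n)$-bit identities. In each round every vertex may send a message to each of its neighbors, and time is measured in rounds. A message is \emph{short} if it has $O(\log n)$ bits.

The \emph{strong diameter} of a cluster $C\subseteq V$ is the diameter of the induced subgraph $G(C)$. Its \emph{weak diameter} is the largest distance in $G$ between two of its vertices. A \emph{strong} (respectively, \emph{weak}) \emph{$\sigma$-separated $(d,\ell)$-network-decomposition} consists of a partition of $V$ into clusters of strong (resp., weak) diameter at most $d$, and of a labeling of the clusters with at most $\ell$ labels. Any two distinct clusters $C,C'$ with the same label must satisfy $\dist_G(C,C')\ge\sigma$.

The case $\sigma=2$ is the network-decomposition of Awerbuch, Goldberg, Luby and Plotkin \cite{AGLP89}. Linial and Saks \cite{LS93} proved that in this case strong diameter $2k-2$ is possible with $O(n^{1/k}\log n)$ labels, and that this is nearly tight. Elkin and Neiman \cite{EN16} obtained such decompositions by a distributed algorithm. Larger separation \cite{ABCP96} is needed when the computation of a cluster involves vertices around it, as happens for dominating sets and spanners. It is easy to get if weak diameter suffices: decomposing the power graph $G^{\sigma-1}$ gives weak diameter $O(\sigma k)$. The resulting clusters may be disconnected in $G$, and then they have to communicate through one another.

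Barenboim, Elkin and Gavoille \cite{BEG15} asked for separation and strong diameter together. The bound that they state is diameter $(2\sigma-1)^{k-1}-1$ with $O(n^{1/k}\log n)$ labels, and their running time is also exponential in $k$. Even for $\sigma=3$, balancing these two parameters gives $2^{\Theta(\sqrt{\log n})}$. Each of the two requirements alone is compatible with diameter linear in $k$. This raises the following question.

\begin{center}
\emph{What diameter is needed when both requirements are imposed on the same partition?}
\end{center}

As far as we know, neither a polynomial upper bound nor a superlinear lower bound was known. The closest result is by Rozho\v{n}, Elkin, Grunau and Haeupler \cite[Corollary 1.8]{REGH22}. They compute $O(\log n)$ families of $\sigma$-separated clusters of strong diameter $\sigma\cdot\mathrm{polylog}(n)$, such that every vertex belongs to \emph{at least} one family. This is a cover, and removing the overlaps can disconnect its clusters. Our lower bound shows that the difference between covers and partitions is real.

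\medskip
\noindent{\bf 1.2 Our Results}\\
We show that the answer is quadratic in $k$. For all $2\le\sigma\le n$ and $1\le k\le\log n$ we construct a strong $\sigma$-separated $(O(\sigma k^2),O(n^{1/k}\log n))$-network-decomposition (Theorem \ref{thm:main}). The algorithm is randomized, uses short messages, and runs in $O(\sigma k^2n^{1/k}\log n)$ time. For $k=\lfloor\log n\rfloor$ it gives diameter $O(\sigma\log^2 n)$ with $O(\log n)$ labels.

In the opposite direction, for all $\sigma\ge3$, $\ell\ge2$ and $k\ge1$ we exhibit a graph on at most $\sigma(2k\ell)^{5k}$ vertices on which $\ell$ labels force diameter at least $\sigma k^2/2$ (Theorem \ref{thm:lower}). Consequently, for fixed $\epsilon>0$, large $n$, $3\le\sigma\le\sqrt n$ and $\log^{1+\epsilon}n\le\ell\le n^{1/20}$, the optimal worst-case diameter is
\[
\Theta\!\left(\sigma\cdot\left(\frac{\log n}{\log\ell}\right)^{2}\right)
\]
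(Corollary \ref{col:tight}). So in this range the exponent of $\log n/\log\ell$ changes from $1$ to $2$ between $\sigma=2$ and $\sigma=3$, and it does not grow further.

\medskip
\noindent{\bf 1.3 Constant-Time Algorithms}\\
A central feature of the algorithm of \cite{BEG15} is that its running time does not depend on $n$. We retain this feature and remove the exponential dependence on $k$. In $O(\sigma^2k^8)$ randomized time we compute a strong $\sigma$-separated $(O(\sigma k^2),O(\sigma k^6n^{1/k}))$-network-decomposition, including its labeling (Theorem \ref{thm:fast}). This algorithm uses messages of $O(n^{1/k}\log n)$ bits.

\medskip
\noindent{\bf 1.4 Additional Results}\\
For $1\le\ell\le\log n$ labels we prove that diameter $O(\sigma\ell n^{2/\ell}\log^2n)$ is always possible (Theorem \ref{thm:few}). We do not know whether the exponent $2/\ell$ is optimal.

Our lower bound also applies to the \emph{low-intersecting} (or \emph{strong sparse}) partitions of Busch et al.\ \cite{BDRRS12}. Filtser \cite{F20} showed that every graph has a partition of strong diameter $O(rk)$ in which every ball of radius $r$ meets $O(n^{1/k}\log n)$ clusters. By Lemma \ref{lem:lower}, if the supergraph of such a partition must also have a small chromatic number, then the worst-case diameter becomes quadratic in $k$.

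\medskip
\noindent{\bf 1.5 Comparison with Previous Techniques}\\
The algorithms of \cite{AGLP89,BEG15} merge clusters into superclusters, so that the diameter is multiplied at every level. The algorithms of \cite{LS93,EN16} remove one label class at a time. For $\sigma\ge3$ the latter approach has a difficulty. Two remaining vertices may be close via removed vertices, and yet have no path between them in the remaining graph.

We never merge clusters. We let the old clusters grow by $\sigma$ steps before new ones are created. Let $U$ and $W$ be the sets of unclustered vertices before and after this growth. New clusters have to be connected in $G(W)$, but it is enough to separate them in $G(U)$. We create them by the random shifts of Miller, Peng and Xu \cite{MPX13}, with a winning margin as in \cite{EN16}. In our version the winner's distance is measured in $G(W)$, and the distances of its competitors are measured in $G(U)$. The probability that a vertex is clustered is then governed by the ratio between its weighted volumes in these two graphs. These ratios telescope, and so $O(k)$ phases suffice. The total growth is $O(\sigma k)$, the margin has to exceed it, and a margin of this size costs radius $O(\sigma k^2)$.

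Several ingredients have precedents. We analyze the shifts as exponential clocks (see, e.g., \cite{BNS13}). Telescoping volume ratios are familiar from metric embeddings \cite{FRT04,MN07}, where they compare different radii in one metric. Head starts that decrease from level to level were used by Filtser \cite{F20} for graphs of bounded pathwidth. Our lower bound builds on his observation \cite{F20} that in a low-intersecting partition of a tree into connected clusters, most children share the cluster of their parent. We turn this observation into a two-ended gadget that acts as a single edge of length $\Theta(\sigma k)$.

\medskip
\noindent{\bf 1.6 Related Work}\\
Ghaffari and Kuhn \cite{GK18} and Ghaffari and Portmann \cite{GP19} computed separated decompositions with short messages and diameter linear in $\sigma$, with overheads of $2^{O(\sqrt{\log n\log\log n})}$ and $2^{O(\sqrt{\log n})}$, respectively. Deterministic polylogarithmic-time decompositions are given in \cite{RG20,CG21,GG24}. For weak decompositions of power graphs see also \cite{MPU23}. Neighborhood covers \cite{AP90}, including the layered ones studied recently by Elkin and Shabat \cite{ES26}, have strong diameter linear in $k$ but overlapping clusters. Hierarchies of strong sparse partitions with polylogarithmic parameters were constructed in \cite{BCFHHR23}. They bound the number of clusters near each vertex, and do not provide a labeling.

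\section{Preliminaries}\label{sc:prelim}

Throughout, $n\ge2$ and $\log$ denotes the binary logarithm. The parameters $\sigma,k,\ell$ are positive integers. In Sections \ref{sc:main}--\ref{sc:few} we assume $2\le\sigma\le n$. The vertices know $n$ and the parameters. We fix an arbitrary constant $c\ge1$, and \emph{with high probability} means with probability at least $1-n^{-c}$.

For $U\subseteq V$ we write $d_U$ for the distance in $G(U)$, which may be infinite. The ball of radius $r$ around $v$ in $G$ is $B_r(v)$. Given $\beta>0$, the \emph{volume} of $v\in U$ in $U$ is
\[
Z_U(v)=\sum_{x\in U}e^{-\beta d_U(x,v)},
\]
where $e^{-\infty}=0$. Deleting vertices cannot shorten distances, and the term $x=v$ equals $1$. Hence
\begin{equation}\label{eq:mono}
1\le Z_W(v)\le Z_U(v)\le n\qquad\mbox{whenever } v\in W\subseteq U .
\end{equation}

Our algorithms maintain disjoint clusters. A vertex that belongs to no cluster is \emph{free}. A vertex that has joined a cluster stays in it, and a cluster never changes its label. The \emph{core} of a cluster is its vertex set at the time of its creation.

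\section{Separated Network Decomposition}\label{sc:main}

\subsection{Procedure Separate}\label{sc:separate}

In this section we describe our basic algorithm, called \emph{Procedure Separate}. It uses two auxiliary procedures.

The first one, \emph{Procedure Grow}$(t)$, runs for $t$ rounds. In each round, every free vertex that has a clustered neighbor joins the cluster of one such neighbor. Thus it clusters exactly the free vertices that were within distance $t$ of a clustered vertex.

The second one, \emph{Procedure Trial}$(U,W)$, is randomized. It accepts sets $W\subseteq U\subseteq V$, and depends on a positive integer \emph{margin} $\mu$ and on a real $\beta>0$. We set
\[
R=2\left\lceil 5\ln n/\beta\right\rceil .
\]
The procedure returns disjoint subsets of $W$, called \emph{cells}. Each cell contains a distinguished \emph{center}. A vertex $v$ in the cell with center $x$ is said to be \emph{captured at depth} $d_W(x,v)$. The following properties are proved in Section \ref{sc:trial}.

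\begin{lem}\label{lem:trial}
Procedure Trial$(U,W)$ satisfies the following.
\begin{enumerate}
\item[(a)] If $v$ is in the cell with center $x$, then $d_W(x,v)\le R$, and the cell contains every shortest $x$--$v$ path of $G(W)$.
\item[(b)] Vertices $v,v'$ of distinct cells satisfy $d_U(v,v')>\mu$.
\item[(c)] Each $v\in W$ is captured with probability at least $e^{-\beta(\mu+1)}\cdot Z_W(v)/Z_U(v)-n^{-3}$.
\item[(d)] For fixed $U$, $v$ and $h$, the probability that $v$ is captured at depth at most $h$ does not increase when $W$ is replaced by a subset that contains $v$.
\item[(e)] The procedure takes $O(R)$ rounds with messages of $O(\log(nR))$ bits. Each captured vertex learns its center and its depth.
\end{enumerate}
\end{lem}

Let $1\le k\le\log n$. Procedure Separate uses the parameters
\[
q=n^{1/(2k)},\qquad \mu=9k\sigma,\qquad \beta=\frac{\ln q}{\mu+1},\qquad
M=\left\lceil\frac{(c+1)\,n^{1/k}\ln n}{k}\right\rceil .
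\]
With this choice $R=20k(\mu+1)=O(\sigma k^2)$. The pseudocode is given in Algorithm \ref{alg:separate}. The set $U$ stays fixed during a phase, and all of its vertices take part in every trial of the phase, even after they have been clustered.

\begin{algorithm}[H]
\caption{Procedure Separate$(G,\sigma,k)$}\label{alg:separate}
\begin{algorithmic}[1]
\FOR{phase $t=1,\dots,4k$}
  \STATE $U:=$ the set of free vertices
  \STATE Grow$(\sigma)$
  \FOR{$i=1,\dots,M$}
    \STATE $W:=$ the set of free vertices
    \STATE run Trial$(U,W)$, and make each cell a new cluster with label $(t,i)$
  \ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

We first show that separation in $G(U)$ implies separation in $G$. The lemma is stated so that it also applies to our later algorithms.

\begin{lem}\label{lem:sep}
Let $U$ be the set of free vertices just before a call to Grow$(\sigma)$. Let $C,C'$ be clusters created after this call, whose cores lie in distinct cells of one invocation of Trial$(U,W)$. Suppose that each of $C,C'$ grows for at most $\rho$ rounds in total, and that $\mu\ge2\rho+\sigma$. Then $\dist_G(C,C')\ge\sigma$ at all times.
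\end{lem}
\begin{proof}
Every vertex of $C\cup C'$ was still free at the end of the call. So it belongs to $U$ and is at distance more than $\sigma$ from $V\setminus U$. Suppose that $G$ has a path of length less than $\sigma$ from $v\in C$ to $v'\in C'$. Then this path lies in $U$. The vertex $v$ is joined to the core of $C$ by a path of length at most $\rho$ inside $C\subseteq U$, and the same holds for $v'$ and $C'$. Hence the two cores are at distance less than $2\rho+\sigma\le\mu$ in $G(U)$. This contradicts Lemma \ref{lem:trial}(b).
\end{proof}

The next lemma shows that the clusters form a partition.

\begin{lem}\label{lem:exhaust}
With high probability, no vertex is free at the end of Procedure Separate.
\end{lem}
\begin{proof}
Fix a vertex $v$. Call an invocation of Trial$(U,W)$ \emph{favorable} if $v\in W$ and $Z_W(v)\ge Z_U(v)/q$. Whether an invocation is favorable is determined before its random choices are made. By Lemma \ref{lem:trial}(c), conditioned on any history, a favorable invocation captures $v$ with probability at least
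\[
q^{-2}-n^{-3}\ \ge\ \tfrac12 n^{-1/k}.
\]

Suppose that $v$ is free at the end. Let $U_t$ be the set $U$ of phase $t$, and let $U_{4k+1}$ be the final set of free vertices. If phase $t$ contains an invocation Trial$(U_t,W)$ that is not favorable, then $U_{t+1}\subseteq W$ gives
\[
Z_{U_{t+1}}(v)\le Z_W(v)<Z_{U_t}(v)/q .
\]
By (\ref{eq:mono}), the sequence $Z_{U_t}(v)$ is non-increasing and lies in $[1,n]$. As $q^{2k}=n$, there are fewer than $2k$ such phases. So at least $2kM$ invocations were favorable, and none of them captured $v$. The probability of this event is at most
\[
\left(1-\tfrac12n^{-1/k}\right)^{2kM}\le \exp\left(-kMn^{-1/k}\right)\le n^{-c-1}.
\]
A union bound over $v$ completes the proof.
\end{proof}

\begin{thm}\label{thm:main}
For $2\le\sigma\le n$ and $1\le k\le\log n$, Procedure Separate computes, with high probability, a strong $\sigma$-separated $(O(\sigma k^2),O(n^{1/k}\log n))$-network-decomposition. It runs in $O(\sigma k^2n^{1/k}\log n)$ time and uses short messages.
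\end{thm}
\begin{proof}
By Lemma \ref{lem:exhaust}, the clusters partition $V$ with high probability. Each cluster grows for at most $\rho=4k\sigma$ rounds, and $\mu\ge2\rho+\sigma$. Clusters with the same label come from the same trial, so Lemma \ref{lem:sep} gives the separation. By Lemma \ref{lem:trial}(a), the strong diameter is at most $2(R+\rho)=O(\sigma k^2)$. There are $4kM=O(n^{1/k}\log n)$ trials. Each of them uses one label and $O(R)$ rounds, and this dominates the time spent on growth. Messages are short because $R$ is polynomial in $n$.
\end{proof}

By setting $k=\lfloor\log n\rfloor$ we obtain the following corollary.

\begin{col}\label{col:polylog}
For $2\le\sigma\le n$, a strong $\sigma$-separated $(O(\sigma\log^2n),O(\log n))$-network-decomposition can be computed with high probability in $O(\sigma\log^3n)$ time, using short messages.
\end{col}

\subsection{Procedure Trial}\label{sc:trial}

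Every $x\in U$ independently draws an exponential random variable $\xi_x$ of rate $1$, and sets $\gamma_x=\beta^{-1}\ln(1/\xi_x)$. Its \emph{shift} $\delta_x$ is the integer in $[-R/2,R/2]$ that is closest to $\lfloor\gamma_x\rfloor$. We say that $x\in W$ \emph{captures} $v\in W$ if $d_W(x,v)<\infty$ and
\begin{equation}\label{eq:capture}
\delta_x-d_W(x,v)\ >\ \delta_y-d_U(y,v)+\mu\qquad\mbox{for all }y\in U\setminus\{x\}.
\end{equation}
For every $x$ that captures some vertex, the procedure returns the set of vertices captured by $x$ as a cell with center $x$.

\begin{proof}[Proof of Lemma \ref{lem:trial}]
We use throughout that $d_U\le d_W$ on $W$.

(a) Let $x$ capture $v\ne x$. Taking $y=v$ in (\ref{eq:capture}) gives $d_W(x,v)<\delta_x-\delta_v\le R$. If $u$ lies on a shortest $x$--$v$ path of $G(W)$, then for every $y\ne x$,
\begin{align*}
\delta_x-d_W(x,u)&=\delta_x-d_W(x,v)+d_W(u,v)\\
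&>\delta_y-d_U(y,v)+d_U(u,v)+\mu\ \ge\ \delta_y-d_U(y,u)+\mu .
\end{align*}
So $x$ captures $u$. In particular, every cell contains its center.

(b) Let $x$ capture $v$ and let $x'\ne x$ capture $v'$. We may assume that $d_U(v,v')$ is finite. By (\ref{eq:capture}),
\[
\delta_x-d_U(x,v)>\delta_{x'}-d_U(x',v)+\mu,\qquad
\delta_{x'}-d_U(x',v')>\delta_x-d_U(x,v')+\mu .
\]
Adding these inequalities gives
\[
2\mu<\big(d_U(x',v)-d_U(x',v')\big)+\big(d_U(x,v')-d_U(x,v)\big)\le2d_U(v,v').
\]
This also shows that the cells are disjoint.

(c) Only the component of $v$ in $G(U)$ matters. For $y$ in this component let $w_y=e^{-\beta d_U(y,v)}$. For $x\in W$ with $d_W(x,v)<\infty$ let $a_x=e^{-\beta(d_W(x,v)+\mu+1)}$, and note that $a_x\le w_x$. Let $A_x$ be the event that $\xi_x/a_x<\xi_y/w_y$ for all $y\neq x$. These variables are independent and exponential, with rates $a_x$ and $w_y$. Therefore
\[
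\Pr[A_x]=\frac{a_x}{a_x+\sum_{y\ne x}w_y}\ \ge\ \frac{a_x}{Z_U(v)} .
\]
On $A_x$, the vertex $x$ is the unique minimizer of $\xi_y/w_y$. So the events $A_x$ are disjoint, and one of them occurs with probability at least $e^{-\beta(\mu+1)}Z_W(v)/Z_U(v)$.

After taking logarithms, $A_x$ says that $\gamma_x-1-d_W(x,v)>\gamma_y-d_U(y,v)+\mu$ for all $y\ne x$. This implies (\ref{eq:capture}), provided that $\delta_y=\lfloor\gamma_y\rfloor$ for all $y\in U$. The latter holds if every $\xi_y$ lies in $[n^{-5},n^5]$, which fails with probability at most $n(n^{-5}+e^{-n^5})\le2n^{-4}\le n^{-3}$.

(d) Let $v\in W'\subseteq W$, and use the same shifts in Trial$(U,W')$ and Trial$(U,W)$. The right-hand side of (\ref{eq:capture}) does not depend on $W$, and $d_W\le d_{W'}$. So if $x$ captures $v$ in the former trial, then it captures $v$ in the latter one, at no greater depth.

(e) We proceed as in \cite{EN16}. At each $v\in U$, rank the vertices $y$ of its component by decreasing $\delta_y-d_U(y,v)$, breaking ties by identities. If $y$ is among the best two at $v$, then it is among the best two at every vertex of a shortest $y$--$v$ path of $G(U)$. Moreover, $d_U(y,v)\le R+1$. Indeed, unless $v$ is isolated in $G(U)$, both $v$ and a neighbor of $v$ have value at least $-R/2-1$. Hence all vertices learn their best two entries in $R+1$ rounds, by repeatedly forwarding the best two entries with distinct origins that they know. In the same way, each $v\in W$ finds a maximizer $x$ of $\delta_x-d_W(x,v)$, together with $d_W(x,v)$. Only this $x$ can capture $v$, and the best two entries in $G(U)$ suffice to test (\ref{eq:capture}).
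\end{proof}

\section{Refining the Algorithm to Constant Time}\label{sc:fast}

Procedure Separate runs the trials of a phase one after another. In this section we run many trials at once. Cells of different trials may then intersect, and a cell that loses a vertex may become disconnected. We deal with this by advancing in depth. At each level we first make sure that no free vertex is likely to be captured at a small depth. Collisions at these depths are then rare, and we can proceed to the next level.

The new algorithm is called \emph{Procedure Fast-Separate}. For $1\le k\le\log n$ it uses
\[
q=n^{1/(3k)},\qquad \mu=9k\sigma,\qquad \beta=\frac{\ln q}{\mu+1},\qquad s=k\sigma .
\]
Thus $R=30k(\mu+1)$, and the number of \emph{levels} $J=\lceil R/s\rceil$ is $O(k)$. We also set
\[
g=q^{1/J},\qquad \theta_j=\frac{g^j}{2q^3}\quad(0\le j\le J),\qquad
M=\lceil1/\theta_0\rceil,\qquad
T=\left\lceil\frac{\ln(3kJn^{c+1})}{\ln(1+g/(3R))}\right\rceil .
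\]

The algorithm is built from \emph{Procedure Batch}$(U,j)$, for $1\le j\le J$. Let $W$ be the set of free vertices. The procedure runs $M$ independent copies of Trial$(U,W)$ in parallel, numbered $1,\dots,M$. In each trial, every captured vertex other than a center chooses a \emph{parent}. This is its neighbor of least identity that is in the same cell and has depth smaller by one. Such a neighbor exists by Lemma \ref{lem:trial}(a).

A vertex is \emph{claimed} in a trial if it is captured there at depth at most $(j-1)s$. Every vertex that is claimed in some trial \emph{selects} the first such trial. For each cell of trial $i$, consider the vertices that select $i$ and all of whose ancestors in trial $i$ also select $i$. If this set is nonempty, it becomes the core of a new cluster. Its label consists of $i$ and the serial number of the batch. Finally the new clusters, and only they, grow for $s$ rounds.

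The cores are disjoint, since each vertex selects at most one trial. They are closed under taking parents, so they have strong diameter at most $2R$. The final step clusters every vertex within distance $s$ of a new core in $G(W)$. The cores are found by one pass down the parent trees, so a batch takes $O(R)$ rounds with messages of $O(M\log n)$ bits.

\begin{algorithm}[H]
\caption{Procedure Fast-Separate$(G,\sigma,k)$}\label{alg:fast}
\begin{algorithmic}[1]
\FOR{phase $t=1,\dots,3k$}
  \STATE $U:=$ the set of free vertices
  \STATE Grow$(\sigma)$
  \FOR{level $j=1,\dots,J$}
    \STATE run Batch$(U,j)$ for $T$ consecutive times
  \ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Fix a phase and its set $U$. Let $p_j(W,v)$ be the probability that Trial$(U,W)$ captures $v$ at depth at most $js$. We say that the set $W$ of free vertices is \emph{$j$-light} if $p_j(W,v)\le\theta_j$ for all $v\in W$. By Lemma \ref{lem:trial}(d), once this property holds, it holds for the rest of the phase.

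\begin{lem}\label{lem:batch}
Let $W$ be the set of free vertices at the start of Batch$(U,j)$. Suppose that $j=1$ or that $W$ is $(j-1)$-light. Then every $v\in W$ with $p_j(W,v)>\theta_j$ remains free after the batch with probability at most $(1+g/(3R))^{-1}$.
\end{lem}
\begin{proof}
An \emph{outcome} of a trial is its vector of shifts. Let $A$ be the set of outcomes in which $v$ is captured at depth at most $js$, and let $p=\Pr[A]>\theta_j$. Since $pM\ge g$,
\begin{equation}\label{eq:hit}
1-(1-p)^M\ \ge\ 1-e^{-g}\ \ge\ \frac{g}{g+1}.
\end{equation}
We show that $v$ is clustered with probability at least $g/(g+3R)$, which is equivalent to the assertion.

If $j=1$, then the claimed vertices are exactly the centers, and each of them becomes a core. So $v$ is clustered whenever some trial has its outcome in $A$, and (\ref{eq:hit}) suffices.

Let $j\ge2$. For $\omega\in A$, let $P(\omega)$ be the set of claimed vertices on the parent path from $v$ to its center. This set is closed under taking parents, and it is within distance $s$ of $v$ in $G(W)$. Also, $|P(\omega)|\le(J-1)s+1\le R$. Let $B(\omega)$ be the set of outcomes in which some vertex of $P(\omega)$ is claimed. Since $W$ is $(j-1)$-light, the number $\pi(\omega)=\Pr[A\cup B(\omega)]$ satisfies
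\[
p\ \le\ \pi(\omega)\ \le\ p+R\theta_{j-1}.
\]

Let $S_i$ be the event that trial $i$ has an outcome $\omega\in A$, and the outcomes of all earlier trials lie outside $A\cup B(\omega)$. These events are disjoint. On $S_i$ all vertices of $P(\omega)$ select $i$. They therefore belong to a core, and $v$ is clustered by the end of the batch. By the independence of the trials,
\begin{align*}
\sum_{i=1}^M\Pr[S_i]
&=\sum_{\omega\in A}\Pr[\omega]\cdot\frac{1-(1-\pi(\omega))^M}{\pi(\omega)}\\
&\ge\frac{p}{p+R\theta_{j-1}}\left(1-(1-p)^M\right)
\ \ge\ \frac{g}{g+R}\cdot\frac{g}{g+1}\ \ge\ \frac{g}{g+3R}.
\end{align*}
Here we used $p>g\theta_{j-1}$, inequality (\ref{eq:hit}), and $g,R\ge1$.
\end{proof}

\begin{lem}\label{lem:fastexhaust}
With high probability, no vertex is free at the end of Procedure Fast-Separate.
\end{lem}
\begin{proof}
Consider level $j$ of some phase. Assume that $j=1$, or that the set of free vertices is $(j-1)$-light when the level starts. Suppose that at the end of the level a vertex $v$ is free and has $p_j(W,v)>\theta_j$. By Lemma \ref{lem:trial}(d), the hypotheses of Lemma \ref{lem:batch} held for $v$ at the start of each of the $T$ batches. So this event has probability at most
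\[
(1+g/(3R))^{-T}\le\frac{1}{3kJn^{c+1}} .
\]
We take a union bound over all vertices, levels and phases. With high probability, in every phase and for every $j$, the set of free vertices is $j$-light after level $j$.

Assume that this is the case. Let $W$ be the set of free vertices at the end of a phase, and let $v\in W$. Since $Js\ge R$, parts (a) and (c) of Lemma \ref{lem:trial} give
\[
\frac{Z_W(v)}{q\,Z_U(v)}\ \le\ \theta_J+n^{-3}\ =\ \frac1{2q^2}+n^{-3}\ <\ \frac1{q^2}.
\]
So $Z_W(v)<Z_U(v)/q$. A vertex that is free after all $3k$ phases would have volume less than $n/q^{3k}=1$, contradicting (\ref{eq:mono}).
\end{proof}

\begin{thm}\label{thm:fast}
For $2\le\sigma\le n$ and $1\le k\le\log n$, Procedure Fast-Separate computes, with high probability, a strong $\sigma$-separated $(O(\sigma k^2),O(\sigma k^6n^{1/k}))$-network-decomposition. It runs in $O(\sigma^2k^8)$ time and uses messages of $O(n^{1/k}\log n)$ bits.
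\end{thm}
\begin{proof}
By Lemma \ref{lem:fastexhaust}, the clusters partition $V$ with high probability. Each cluster grows for at most $\rho=s+3k\sigma=4k\sigma$ rounds. The cores of equally labeled clusters lie in distinct cells of one trial, so Lemma \ref{lem:sep} gives the separation. The strong diameter is at most $2(R+\rho)=O(\sigma k^2)$.

By the concavity of the logarithm,
\[
\ln\left(1+\frac g{3R}\right)\ \ge\ \frac{\ln(1+g)}{3R}\ \ge\ \frac{\ln g}{3R}\ =\ \frac{\ln n}{9kJR}.
\]
Since $\ln(3kJn^{c+1})=O(\ln n)$, it follows that $T=O(k^2R)=O(\sigma k^4)$. Hence there are $3kJT=O(\sigma k^6)$ batches. Each of them uses $M=O(n^{1/k})$ labels and $O(\sigma k^2)$ rounds.
\end{proof}

\section{Decompositions with Few Labels}\label{sc:few}

The bound of Theorem \ref{thm:main} on the number of labels is never below order $\log n$. To use fewer labels we run one trial per phase, and make it succeed with probability close to $1$. For this we need $Z_W(v)$ to be close to $Z_U(v)$, which we arrange by first growing the clusters for a random number of rounds.

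\begin{thm}\label{thm:few}
For $2\le\sigma\le n$ and $1\le\ell\le\log n$, every $n$-vertex graph has a strong $\sigma$-separated $(O(\sigma\ell n^{2/\ell}\log^2n),\ell)$-network-decomposition.
\end{thm}
\begin{proof}
Set
\[
\eta=(2n)^{-1/\ell},\qquad L=\lceil4\ln n/\eta\rceil,\qquad \mu=3\ell L\sigma,\qquad \beta=\frac{\eta}{4(\mu+1)} .
\]
We perform $\ell$ phases. In each phase we draw one uniformly random $i\in\{0,\dots,L-1\}$ for the entire graph. We run Grow$(i\sigma)$ and let $U$ be the set of free vertices. We then run Grow$(\sigma)$ and let $W$ be the set of free vertices. The cells of Trial$(U,W)$ become new clusters, labeled by the number of the phase.

Each cluster grows for at most $\rho=\ell L\sigma$ rounds, so Lemma \ref{lem:sep} gives the separation. The strong diameter is at most $2(R+\rho)=O(\sigma\ell\eta^{-2}\log^2n)$, as required.

Condition on the state at the start of a phase, and fix a free vertex $v$. Let $U^{(i)}$ be the set of vertices that would be free after $i\sigma$ rounds of growth. For $v\in U^{(i)}$ write $z_i=Z_{U^{(i)}}(v)$. Suppose that $i$ is drawn. If $v\notin U^{(i+1)}$, then $v$ is clustered by the growth. Otherwise, by Lemma \ref{lem:trial}(c) and the inequality $1-e^{-x}\le x$, it remains free with probability at most
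\[
1-e^{-\eta/4}\cdot\frac{z_{i+1}}{z_i}+n^{-3}\ \le\ \frac\eta4+\ln\frac{z_i}{z_{i+1}}+n^{-3}.
\]
The indices $i$ with $v\in U^{(i+1)}$ form an initial segment. Over this segment the logarithms telescope, and their sum is at most $\ln n$ by (\ref{eq:mono}). So $v$ remains free with probability at most $\eta/4+(\ln n)/L+n^{-3}\le\eta$, where we used $n^{-3}\le1/(4n)\le\eta/2$. After $\ell$ phases the expected number of free vertices is at most $n\eta^\ell=1/2$. Hence some execution clusters all vertices.
\end{proof}

\section{A Lower Bound}\label{sc:lower}

In this section we show that the quadratic dependence on $k$ is necessary. Fix integers $r\ge1$, $\ell\ge2$ and $k\ge1$. We start with a graph in which $\ell$ labels force a cluster of diameter $k$, and replace each of its edges by a gadget of length $2rk$. The lengths multiply, while the exponents in the numbers of vertices only add up.

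\subsection{The Construction}

We define graphs $F_0,\dots,F_k$, each with two \emph{poles}. The graph $F_0$ is a single vertex, which serves as both poles. The graph $F_h$ has two new poles $a,a'$ and $2\ell$ disjoint copies of $F_{h-1}$. For each copy we add a path of length $r$ from $a$ to its first pole, and a path of length $r$ from its second pole to $a'$. A copy together with the inner vertices of its two paths is called a \emph{branch}.

The poles of $F_h$ are at distance $2rh$. The number $f_h$ of its vertices satisfies $f_h=2+2\ell(f_{h-1}+2r-2)$. Thus $f_h+4r\le2\ell(f_{h-1}+4r)$, and so $f_k\le5r(2\ell)^k$.

Let $m=k\ell+1$. Let $H$ be the Hamming graph on $\{1,\dots,m\}^k$, in which two vectors are adjacent if they differ in exactly one coordinate. The graph $G=G(r,\ell,k)$ is obtained by replacing every edge $(u,v)$ of $H$ with its own copy of $F_k$, whose poles are $u$ and $v$. Then
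\begin{equation}\label{eq:dist}
\dist_G(u,v)=2rk\cdot\dist_H(u,v)\qquad\mbox{for all }u,v\in V(H).
\end{equation}
The graph $H$ has at most $m^{k+2}/2$ edges, and $m\le2k\ell$. Hence
\begin{equation}\label{eq:size}
|V(G)|\ \le\ \tfrac52\,r\,m^{k+2}(2\ell)^k\ \le\ r(2k\ell)^{2k+3}\ \le\ r(2k\ell)^{5k}.
\end{equation}

\subsection{The Analysis}

For a partition $Q$ of $V(G)$, let $C(v)$ denote the cluster that contains $v$. The first lemma shows that no third cluster can separate the clusters of the two poles of a gadget.

\begin{lem}\label{lem:gadget}
Let $Q$ be a partition of $G$ into connected clusters, such that every ball of radius $r$ meets at most $\ell$ clusters. Then every copy of $F_h$ in the construction, with poles $a$ and $a'$, contains an $a$--$a'$ path whose vertices all lie in $C(a)\cup C(a')$.
\end{lem}
\begin{proof}
We use induction on $h$.\\
{\bf Base ($h=0$):} The path consists of the single vertex $a=a'$.\\
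{\bf Step:} Call a branch \emph{spoiled} if it has a vertex in $B_r(a)\cup B_r(a')$ whose cluster is neither $C(a)$ nor $C(a')$. This cluster is connected and avoids $a$ and $a'$. These two vertices are the only neighbors of the branch outside of it, so the cluster lies inside the branch. Thus distinct spoiled branches yield distinct clusters. Each of the two balls meets at most $\ell-1$ clusters other than $C(a)$ and $C(a')$. Hence at most $2\ell-2$ of the $2\ell$ branches are spoiled.

Take a branch that is not spoiled, and let $b,b'$ be the poles of its copy of $F_{h-1}$. The path from $a$ to $b$ and the path from $b'$ to $a'$ lie in $C(a)\cup C(a')$. In particular, $C(b)\cup C(b')\subseteq C(a)\cup C(a')$. The induction hypothesis supplies the part of the path from $b$ to $b'$.
\end{proof}

\begin{lem}\label{lem:lower}
Let $Q$ be as in Lemma \ref{lem:gadget}. Suppose in addition that the clusters are labeled with $\ell$ labels so that adjacent clusters have different labels. Then some cluster has weak diameter at least $2rk^2$.
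\end{lem}
\begin{proof}
Give each vertex the label of its cluster. If $u$ and $v$ are adjacent in $H$, then by Lemma \ref{lem:gadget} the clusters $C(u)$ and $C(v)$ are equal or adjacent. So if $u$ and $v$ also have the same label, then $C(u)=C(v)$.

We now apply a standard pruning argument. A \emph{line} of $H$ is a set of $m$ vectors that agree outside one coordinate. There are $km^{k-1}$ lines. Some label is carried by a set $X\subseteq V(H)$ with $|X|\ge m^k/\ell>km^{k-1}$. As long as some line contains exactly one element of $X$, delete this element from $X$. Each line causes at most one deletion, so $X$ is nonempty when the process stops.

At this point, for every $u\in X$ and every coordinate $i$, some element of $X$ differs from $u$ exactly in coordinate $i$. Choose $u_0,u_1,\dots,u_k\in X$ so that $u_i$ differs from $u_{i-1}$ exactly in coordinate $i$. All these vertices lie in one cluster, and $\dist_H(u_0,u_k)=k$. By (\ref{eq:dist}), $\dist_G(u_0,u_k)=2rk^2$.
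\end{proof}

\begin{thm}\label{thm:lower}
For all integers $\sigma\ge3$, $\ell\ge2$ and $k\ge1$ there is a graph on at most $\sigma(2k\ell)^{5k}$ vertices for which every strong $\sigma$-separated $(d,\ell)$-network-decomposition has $d\ge\sigma k^2/2$. The same holds for weak decompositions whose clusters are connected.
\end{thm}
\begin{proof}
Let $r=\lfloor(\sigma-1)/2\rfloor$, so that $r\ge\sigma/4$, and take $G(r,\ell,k)$. Its size is bounded by (\ref{eq:size}). Two clusters that meet the same ball of radius $r$ are at distance at most $2r<\sigma$, so they have different labels. Hence every such ball meets at most $\ell$ clusters. Adjacent clusters have different labels as well. By Lemma \ref{lem:lower}, $d\ge2rk^2\ge\sigma k^2/2$.
\end{proof}

Let $D(n,\ell,\sigma)$ be the least $d$ such that every $n$-vertex graph has a strong $\sigma$-separated $(d,\ell)$-network-decomposition. Our two bounds combine as follows.

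\begin{col}\label{col:tight}
Fix $\epsilon>0$. For all sufficiently large $n$, all $3\le\sigma\le\sqrt n$ and all $\log^{1+\epsilon}n\le\ell\le n^{1/20}$,
\[
D(n,\ell,\sigma)=\Theta\!\left(\sigma\cdot\left(\frac{\log n}{\log\ell}\right)^2\right),
\]
where the hidden constants depend only on $\epsilon$.
\end{col}
\begin{proof}
For the lower bound let $k=\lfloor\log n/(20\log\ell)\rfloor\ge1$. Then $2k\le\ell$, so the graph of Theorem \ref{thm:lower} has at most $\sqrt n\cdot\ell^{10k}\le n$ vertices. We pad it with isolated vertices.

For the upper bound let $k=\left\lceil\frac{2+2\epsilon}{\epsilon}\cdot\frac{\log n}{\log\ell}\right\rceil$, which is at most $\log n$ for large $n$. Then
\[
n^{1/k}\log n\ \le\ \ell^{\epsilon/(2+2\epsilon)}\cdot\ell^{1/(1+\epsilon)}\ =\ \ell^{(2+\epsilon)/(2+2\epsilon)}\ =\ o(\ell).
\]
So for large $n$ the decomposition of Theorem \ref{thm:main} uses at most $\ell$ labels.
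\end{proof}

Since $D(n,\ell,\sigma)$ is non-increasing in $\ell$, for $3\le\sigma\le\sqrt n$ any polylogarithmic number of labels requires diameter $\Omega(\sigma(\log n/\log\log n)^2)$ in the worst case. In this range of $\sigma$, the diameter in Corollary \ref{col:polylog} is therefore optimal up to a factor of $O((\log\log n)^2)$.

\end{document}
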